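\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Ci}{\mathbb S}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\sa}{\mathfrak s}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}
\title[Sampling without detailed balance]{Time-complexity of sampling a metastable diffusion without detailed balance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a bistable diffusion at low temperature whose drift is not a gradient. Its stationary density is unknown, so tempering methods have nothing to reweight by, and the mass of each well is decided by transitions that take exponentially long to occur. We show that annealed sequential Monte Carlo still works if its particles are the driving Brownian paths. Under nondegeneracy assumptions, and at fixed accuracy, the time complexity is cubic in the inverse temperature up to logarithms, whatever the dimension and the barrier heights. The same run gives both well masses and both mean transition times with small relative error, and the law of the diffusion at arbitrarily late times. The algorithm uses no reaction coordinate and no information about saddles or optimal paths. The guarantees also hold for the Euler--Maruyama scheme with a polynomially small step.
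\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

We prove that the steady state of a non-reversible bistable diffusion can be sampled with time complexity polynomial in the inverse temperature, with a degree that depends on neither the drift nor the dimension. Section~\ref{s:informal} describes the algorithm and the result, and Section~\ref{s:lit} discusses earlier work. Precise statements are in Section~\ref{s:results}.

\subsection{Informal statement of main results}\label{s:informal}

Let $b$ be a smooth vector field on the torus $\T^d$, and let $\pi_\epsilon$ be the stationary distribution of
\begin{equation}\label{e:sde}
 dY_t=b(Y_t)\,dt+\sqrt{2\epsilon}\,dW_t .
\end{equation}
We call $\epsilon$ the temperature, and wish to sample from $\pi_\eta$ for a small $\eta$. If $b$ has two attractors, simulating \eqref{e:sde} until it mixes takes time exponential in $1/\eta$.

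For $b=-\nabla U$, Han, Iyer and Slep\v cev \cite{HIS} showed that Annealed Sequential Monte Carlo (ASMC) reduces this to roughly $\eta^{-4}$ when the wells have equal depth. Their explanation is that the diffusion equilibrates quickly inside each well, so that only the masses of the wells need attention. The masses are kept correct by reweighting particles with ratios of the densities $e^{-U/\epsilon}$ as the temperature is lowered.

For a general drift the first half of this explanation survives and the second does not. There is no density to evaluate. Moreover, the masses are not determined by the behavior of $b$ near the attractors. They are fixed by the balance between two exponentially small transition rates. To get the masses right one has to know these rates, prefactors included.

Our algorithm therefore anneals transitions. Each particle is a realization of $W$ on a time interval of logarithmic length.
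\begin{enumerate}
\item At a high temperature, draw many Brownian paths and keep those that drive \eqref{e:sde} from the first well to the second.
\item Resample the survivors. Perturb each one repeatedly, rejecting any perturbation that destroys the transition.
\item Increase the inverse temperature by one, and discard the paths that no longer cause a transition.
\item Repeat the last two steps until the temperature is $\eta$. The product of the surviving fractions estimates the transition probability.
\end{enumerate}
After doing this in both directions, one picks a well according to the estimated rates and runs \eqref{e:sde} in it for a short time.

\begin{theorem}\label{t:intro}
Suppose $b$ is bistable and its optimal transition paths are nondegenerate. Let $\delta$ be the allowed error and $L=\delta^{-1}\log(1/\eta)$. There is $C=C(b)$ such that, if $1/\eta\ge C\log L$, this algorithm can be run with time complexity
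\[
 C\bigl(\eta^{-3}L^9+L^C\bigr),
\]
and with probability at least $1-\delta$ it delivers all of the following.
\begin{enumerate}
\item A sampler for $\pi_\eta$ with total variation error at most $\delta$.
\item The masses of both wells and both mean transition times, with relative error at most $\delta$.
\item A sampler for $Y_t$, started at either attractor, with total variation error at most $\delta$, simultaneously for all $t\ge C\log(L/\eta)$.
\end{enumerate}
\end{theorem}

As in \cite{HIS}, time complexity is the total time for which \eqref{e:sde} is solved. The restriction on $\eta$ is harmless, because if it fails then $e^{1/\eta}\le L^C$ and direct simulation is already efficient. The wells may have any depths, so one of the masses may be exponentially small. That regime and the effect of time discretization were both left open in \cite{HIS}, and we treat both for the present algorithm.

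The proof does not establish mixing of the path sampler, even locally. Near an optimal transition, the noises that cause a transition lie on one side of a smooth hypersurface. We disintegrate Wiener measure along lines crossing this hypersurface. Raising the inverse temperature by one retains almost the same fraction of the mass on every relevant line, because the quadratic term in the logarithm of this fraction cancels, and the cubic remainder is summable over the levels. Consecutive levels are thus related by a nearly measure preserving displacement, which is no longer than one step of the sampler. This gives an $L^2$ bound that can be iterated.

The constants are not explicit and may grow quickly with $d$. We treat two point attractors, whose locations are given, and additive noise. We do not claim that the exponent $3$ is optimal.

\subsection{Literature review}\label{s:lit}

\subsubsection{Multimodal Gibbs measures}
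After \cite{HIS}, Agarwal, Iyer, Jameson, Son and Wimmer \cite{AIJSW} obtained complexity $O(\eta^{-2})$ for annealed importance sampling. Son studied that method on $\R^d$ \cite{Son2}, as well as parallel and simulated tempering \cite{Son1}. All these algorithms evaluate the density, and so none applies to \eqref{e:sde} with a general drift. Controlling sequential Monte Carlo through $L^p$ bounds on its propagators is an idea we take from Schweizer \cite{Sch}.

\subsubsection{Non-reversible diffusions and rare events}
\emph{Asymptotic formulae.} Freidlin--Wentzell theory \cite{FW} gives the exponential order of the rates, and is the origin of the reduction to a jump process that we use. Prefactors were derived formally by Bouchet and Reygner \cite{BR}. They have been established for several classes of drifts; see \cite{LS,EK} and the references there. Schorlepp, Tong, Grafke and Stadler \cite{STGS} compute such prefactors on finite time intervals by expanding in the space of noises. Using an asymptotic formula requires locating all the optimal paths, and at a given temperature its error cannot be reduced by further computation.

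\emph{Importance sampling and splitting.} These methods are known to have subexponential cost when they are guided by a suitable subsolution of a Hamilton--Jacobi equation; see \cite{DD,CMR}. The subsolution must be supplied by the user, and rest points cause additional difficulties \cite{DSZ}. Vanden-Eijnden and Weare \cite{VW} obtain vanishing relative error on a fixed time interval by solving optimal control problems during the simulation.

\emph{Sampling in path space.} The ingredients of our algorithm are known. It is a form of subset simulation \cite{AB} with preconditioned Crank--Nicolson moves \cite{CRSW}. Such moves were applied to the driving Brownian motion by Gobet and Liu \cite{GL}, and perturbing the noise to sample non-equilibrium transitions goes back to Crooks and Chandler \cite{CC}. Rates were computed by deforming a path ensemble in \cite{GD}, and a decreasing input variance is used in \cite{CPL}. Our contribution is the complexity bound. We know of no earlier polynomial bound, with a degree independent of the dimension and the barriers, for an algorithm that samples this steady state using only simulations of the equation.

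\subsection*{Plan of the paper}
Section~\ref{s:results} states the algorithm and the main theorem. Section~\ref{s:proof} reduces the theorem to three lemmas, which are proved in Sections~\ref{s:particle}, \ref{s:stab} and~\ref{s:two}. The last two rely on the deterministic results of Section~\ref{s:geom}.

\section{Main results}\label{s:results}

\subsection{Assumptions}

\begin{assumption}\label{a:bi}
The field $b\in C^\infty(\T^d;\R^d)$ has two zeros $a_1,a_2$ at which all eigenvalues of $Db$ have negative real part. The union of their basins of attraction $\Omega_1,\Omega_2$ is dense in $\T^d$.
\end{assumption}

Fix closed balls $B_i\subset\Omega_i$ centered at $a_i$. The action of a path, the quasipotential and the barrier are
\[
 \mathcal I(x)=\frac14\int|\dot x-b(x)|^2dt,\qquad
 V_i(y)=\inf_{x\colon a_i\to y}\mathcal I(x),\qquad
 H_i=\min_{\partial\Omega_i}V_i ,
\]
where the infimum is over paths of any finite duration.

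\begin{assumption}\label{a:saddle}
For $i=1,2$, the minimum of $V_i$ over $\partial\Omega_i$ is attained at finitely many points. Each is a hyperbolic zero of $b$ whose unstable manifold is one dimensional, with one branch in $\Omega_1$ and the other in $\Omega_2$.
\end{assumption}

An \emph{instanton} is a path $x\colon\R\to\T^d$ of action $H_i$ that tends to $a_i$ at $-\infty$ and to one of these saddles at $+\infty$.

\begin{assumption}\label{a:nondeg}
Up to time shifts there are finitely many instantons. At each instanton $x$, the null space of the second variation of $\mathcal I$ on $H^1(\R;\R^d)$ is spanned by $\dot x$.
\end{assumption}

Shift invariance forces $\dot x$ to be a null vector, so this is the usual second order condition for a minimum. We assume no smoothness of $V_i$, no decomposition of $b$, and no relation between $H_1$ and $H_2$.

\begin{remark}[Gradient drifts]
Let $b=-\nabla U$, where $U$ is a Morse function with two local minima. Suppose the minimum of $U$ on each $\partial\Omega_i$ is attained only at an index one saddle $\sa$, whose unstable branches lead to the two minima. Since $\frac14|\dot x+\nabla U|^2=\frac14|\dot x-\nabla U|^2+\frac d{dt}U(x)$, the instantons are these branches run backwards. Null vectors solve $\dot v=\nabla^2U(x)v$, and the solutions that decay at $+\infty$ form a line. Hence all three assumptions hold.
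\end{remark}

\subsection{ASMC on the driving noise}

Fix $n>0$ and let $\gamma$ be Wiener measure on $[0,3n]$. Split the increments of a path $w$ into three blocks of duration $n$. Concatenating the blocks in the orders $123$, $231$ and $312$ gives three paths. Use each in place of $W$ in \eqref{e:sde}, with $\epsilon=1/\beta$ and $Y_0=a_1$. Let $A(\beta)$ be the set of $w$ for which at least two of the three solutions are in $B_2$ at time $3n$. The vote removes boundary effects, since a short burst of noise can be cut in two by at most one of the orders.

Let $P_\beta$ be the Markov kernel on $A(\beta)$ that proposes
\begin{equation}\label{e:pcn}
 w'=\sqrt{1-1/\beta}\;w+\xi/\sqrt\beta,\qquad \xi\sim\gamma,
\end{equation}
moves to $w'$ if $w'\in A(\beta)$, and otherwise stays at $w$.

\begin{algo}\label{alg}
The parameters are $n$, inverse temperatures $\beta_1<\dots<\beta_M=1/\eta$, population sizes $N_0,N$, and a number of steps $T$.
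\begin{enumerate}
\item Draw $N_0$ independent particles from $\gamma$.
\item For $k=1,\dots,M$:
 \begin{enumerate}
 \item Let $f_k$ be the fraction of the particles that lie in $A(\beta_k)$. If $f_k=0$, return $0$.
 \item If $k<M$, draw $N$ new particles independently and uniformly from those in $A(\beta_k)$, and move each independently by $T$ steps of $P_{\beta_k}$.
 \end{enumerate}
\item Return $\hat\kappa_1=f_1\cdots f_M/(3n)$.
\end{enumerate}
\end{algo}

Exchanging the roles of the wells gives $\hat\kappa_2$. Let $\nu_i$ be the law of $Y_n$ at temperature $\eta$, started at $a_i$, and set
\[
 \hat\kappa=\hat\kappa_1+\hat\kappa_2,\qquad
 \hat\alpha_i=\hat\kappa_{3-i}/\hat\kappa,\qquad
 \hat\pi=\hat\alpha_1\nu_1+\hat\alpha_2\nu_2 .
\]
We write $\Prob^x,\E^x$ for \eqref{e:sde} at temperature $\eta$ started at $x$, and $\cT_i$ for the hitting time of $B_{3-i}$.

\begin{theorem}\label{t:main}
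Under Assumptions~\ref{a:bi}--\ref{a:nondeg} there are constants $K_1,K_2,K_3$, depending only on $b,B_1,B_2$, with the following property. Let $\eta\in(0,\frac13]$, $\delta\in(0,\frac12]$ and $L=\delta^{-1}\log(1/\eta)$, and suppose $1/\eta\ge K_2\log L$. Choose
\begin{gather*}
 M=T=\lfloor 1/\eta-K_2\log L\rfloor+1,\qquad \beta_k=1/\eta-(M-k),\\
 N=\lceil ML^8\rceil,\qquad N_0=\lceil L^{K_3}\rceil,\qquad n=K_1\log(L^6/\eta^2).
\end{gather*}
Then, with probability at least $1-\delta$, for $i=1,2$ we have
\begin{gather}
 \bigl|\hat\kappa_i\,\E^{a_i}\cT_i-1\bigr|\le\delta,\qquad
 \Bigl|\frac{\hat\alpha_i}{\pi_\eta(B_i)}-1\Bigr|\le\delta,\qquad
 \|\hat\pi-\pi_\eta\|_\TV\le\delta,\label{e:main1}\\
 \sup_{t\ge n}\bigl\|\Prob^{a_i}(Y_t\in\cdot)-e^{-\hat\kappa t}\nu_i-(1-e^{-\hat\kappa t})\hat\pi\bigr\|_\TV\le\delta.\label{e:main2}
\end{gather}
The same holds if $A(\beta)$ and $\nu_i$ are defined using the Euler--Maruyama scheme with any step $\Delta\le\eta^6L^{-21}$ for which $n/\Delta$ is an integer.
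\end{theorem}

\subsubsection*{Time and computational complexity}
The algorithm tests membership in the sets $A(\beta_k)$ at most $N_0+MN(T+1)$ times, and each test solves \eqref{e:sde} for time $9n=O(L)$. The time complexity is therefore $O(\eta^{-3}L^9+L^{K_3+1})$, which gives Theorem~\ref{t:intro}. Each subsequent sample costs $n$. In the discretized algorithm only the values of the particles on the time grid matter, so a particle is a finite Gaussian vector. With the largest permitted step, it uses $O(\eta^{-9}L^{30}+\eta^{-6}L^{K_3+22})$ evaluations of $b$.

\section{Error estimates for a bistable drift (Theorem~\ref{t:main})}\label{s:proof}

\subsection{Notation and conventions}\label{s:notation}

Set
\[
 \iota=\eta^2L^{-6},\qquad\text{so that}\quad n=K_1\log(1/\iota).
\]
Positive constants $c,C$ may change from line to line. They never depend on $\eta$, $\delta$, $K_2$ or $K_3$. We fix $K_1$ first, large enough that the finitely many terms $e^{-cn}$ arising from exponential decay in time are at most $\iota^3$, and that $n$ exceeds a required multiple of $\log(1/\iota)$. We fix $K_2$ after all other constants except $K_3$. Since $1/\eta\ge\beta_1\ge K_2\log L$, a large $K_2$ makes $\beta_1$, $\log(1/\eta)$, $L$ and $n$ as large as we wish, and makes $\iota/\eta$ and $(\log n)/\beta_1$ as small as we wish. We use this without further comment.

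Unless both wells are mentioned, we consider transitions from the first well to the second and write $a,\Omega,V,H$ for $a_1,\Omega_1,V_1,H_1$. Put
\[
 A_k=A(\beta_k),\qquad p_k=\gamma(A_k),\qquad \mu_k=\gamma(\,\cdot\mid A_k),\qquad P_k=P_{\beta_k}.
\]
The proposal \eqref{e:pcn} is an Ornstein--Uhlenbeck transition, so it is self-adjoint and positive semidefinite on $L^2(\gamma)$. Restricting it to $A_k$ and adding the rejection term shows that $P_k$ has the same properties on $L^2(\mu_k)$.

\subsection{Proof of Theorem~\ref{t:main}}

The first lemma bounds the error of the particle system. It does not require the sets $A_k$ to be nested, which in general they are not.

\begin{lemma}\label{l:particle}
Suppose that for $1\le k<M$ there are sets $G_{k+1}\subset A_k\cap A_{k+1}$ and numbers $\Theta_k\ge1$ such that
\begin{gather}
 \|\one_{G_{k+1}}P_k^Tg\|_{L^2(\mu_{k+1})}^2\le\Theta_k\|g\|_{L^2(\mu_k)}^2\quad\text{for all }g,\label{e:op}\\
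 \prod_k\Theta_k\le L,\qquad \sum_k\mu_{k+1}(G_{k+1}^c)\le CL^{-6},\qquad p_k\le Cp_{k+1},\qquad p_1N_0\ge L^6.\label{e:sums}
\end{gather}
Then $\Prob\bigl(|f_1\cdots f_M/p_M-1|>3/L\bigr)\le C/L$.
\end{lemma}

The second lemma is the main step.

\begin{lemma}\label{l:stab}
In the setting of Theorem~\ref{t:main}, with or without discretization, the hypotheses of Lemma~\ref{l:particle} hold.
\end{lemma}

The third shows that the number being estimated governs the long time behavior of the diffusion.

\begin{lemma}\label{l:two}
Let $\kappa_1=p_M/(3n)$, and define $\kappa_2$ by exchanging the wells. With or without discretization, \eqref{e:main1} and \eqref{e:main2} hold with $\kappa_i$ in place of $\hat\kappa_i$, and with $C/L$ in place of $\delta$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:main}]
By Lemmas~\ref{l:particle} and~\ref{l:stab}, with probability at least $1-C/L$ we have $|\hat\kappa_i/\kappa_i-1|\le3/L$ for both $i$. On this event, replacing $\kappa_i$ by $\hat\kappa_i$ changes the weights $\kappa_{3-i}/(\kappa_1+\kappa_2)$ by factors $1+O(1/L)$. It changes $e^{-(\kappa_1+\kappa_2)t}$ by $O(1/L)$, uniformly in $t$. Lemma~\ref{l:two} now gives \eqref{e:main1} and \eqref{e:main2} with error $C/L$. Finally, $C/L=C\delta/\log(1/\eta)\le\delta$.
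\end{proof}

\section{The particle error (Lemma~\ref{l:particle})}\label{s:particle}

The expected progeny of a particle outside the sets $G_k$ is not controlled. We therefore construct a bounded lower estimate of the progeny that loses very little mass. Let $A_0$ be the whole space, $p_0=1$, $\mu_0=\gamma$ and $G_1=A_1$.

\begin{proof}[Proof of Lemma~\ref{l:particle}]
\emph{Step 1: Truncation.} Starting from $g_M=1$, define recursively
\[
 \phi_k=\frac{p_k}{p_{k+1}}\one_{G_{k+1}}g_{k+1}\quad(0\le k<M),\qquad
 g_k=\min\{L^3,P_k^T\phi_k\}\quad(1\le k<M).
\]
Let $l_k=\mu_k((P_k^T\phi_k-L^3)_+)$. The map $g_{k+1}\mapsto P_k^T\phi_k$ is the adjoint of the operator in \eqref{e:op}. Since $x^2\ge\min\{x,L^3\}^2+2L^3(x-L^3)_+$ for $x\ge0$,
\[
 \|g_k\|^2_{L^2(\mu_k)}+2L^3l_k\le\Theta_k\|g_{k+1}\|^2_{L^2(\mu_{k+1})}.
\]
Multiplying by $\Theta_1\cdots\Theta_{k-1}\ge1$ and summing gives $2L^3\sum l_k\le L$. Also,
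\[
 \mu_k(g_k)=\mu_{k+1}(\one_{G_{k+1}}g_{k+1})-l_k
 \ge\mu_{k+1}(g_{k+1})-L^3\mu_{k+1}(G_{k+1}^c)-l_k .
\]
Hence
\begin{equation}\label{e:mass}
 \mu_0(\phi_0)=\mu_1(g_1)\ge1-CL^{-3}-\tfrac12L^{-2}\ge1-L^{-2}.
\end{equation}

\emph{Step 2: A submartingale.} Generation $0$ is the initial population, and generation $k$ is the population after the moves at level $k$. Let $\mathcal F_k$ be the history up to generation $k$. Set $X_k=f_1\cdots f_k/p_k$, which is $\mathcal F_{k-1}$-measurable, and $X_0=1$. Let $\hat\mu_k$ be $X_k$ times the empirical measure of generation $k$. After extinction all these quantities are zero. The algorithm gives
\begin{equation}\label{e:fk}
 \E[\hat\mu_k(\phi)\mid\mathcal F_{k-1}]=\frac{p_{k-1}}{p_k}\hat\mu_{k-1}(\one_{A_k}P_k^T\phi),
 \qquad X_k=\frac{p_{k-1}}{p_k}\hat\mu_{k-1}(A_k).
\end{equation}
By induction $\E\hat\mu_k(\phi)\le\mu_k(\phi)$ for $\phi\ge0$, and so $\E X_k\le1$ for all $k\le M$.

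Let $U_k=\hat\mu_k(\phi_k)$ for $k<M$, and $U_M=X_M$. By \eqref{e:fk} and $g_k\le P_k^T\phi_k$, this is a nonnegative submartingale. Its Doob decomposition reads
\[
 X_M=\mu_0(\phi_0)+\mathcal M+\mathcal A,
\]
where $\mathcal M=\sum_{k<M}(U_k-\bar U_k)$, $\bar U_k=\E[U_k\mid\mathcal F_{k-1}]$, $\bar U_0=\mu_0(\phi_0)$ and $\mathcal A\ge0$. By \eqref{e:mass}, $\E\mathcal A\le L^{-2}$, and thus $\Prob(\mathcal A>1/L)\le1/L$.

\emph{Step 3: Fluctuations.} The particles of each generation are conditionally independent and identically distributed. So the predictable quadratic variation of $\mathcal M$ is at most
\[
 \frac{\|\phi_0\|_\infty}{N_0}+\sum_{k=1}^{M-1}\frac{\|\phi_k\|_\infty}{N}X_k\bar U_k
 \le L^{-3}+\frac{CL^3}{N}\Bigl(\max_k\bar U_k\Bigr)\sum_{k=1}^{M-1}X_k .
\]
The sequence $\bar U_k$ is also a nonnegative submartingale with means at most $1$. By the inequalities of Doob and Markov, $\max\bar U_k\le L$ and $\sum X_k\le ML$ with probability at least $1-2/L$. The quadratic variation is then at most $CL^{-3}$. Stopping the martingale before this bound is exceeded and using Chebyshev's inequality gives $\Prob(|\mathcal M|>1/L)\le C/L$. Together with Step 2 and \eqref{e:mass}, this proves the lemma.
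\end{proof}

\section{The noises that cause a transition}\label{s:geom}

The time domain $D$ will be an interval or the circle $\Ci=\R/3n\mathbb Z$. A \emph{noise} on $D$ is a continuous $\R^d$-valued path, of which only the increments matter. A path on $[0,3n]$ is regarded as a noise on $\Ci$ by continuing its increments periodically. A noise on an interval is extended to $\R$ by zero increments, and $z|_I$ denotes $z$ with its increments outside $I$ set to zero. Define
\[
 \|z\|=\sup_{0<t'-t\le1}\frac{|z(t')-z(t)|}{(t'-t)^{1/3}},\qquad
 |h|^2=\int|\dot h|^2dt,\qquad \ip{z,h}=\int\dot h\cdot dz .
\]
The Cameron--Martin space $\cH$ consists of the noises with $|h|<\infty$, and $\|h\|\le|h|$. For smooth decaying $\dot h$, the pairing $\ip{z,h}$ is defined by integration by parts.

Let $x_z$ solve
\begin{equation}\label{e:ode}
 dx=b(x)\,dt+\sqrt2\,dz
\end{equation}
and equal $a$ until the noise starts. Equation \eqref{e:sde} corresponds to $z=\sqrt\epsilon\,W$, and a path driven by $h\in\cH$ has action $\frac12|h|^2$. The interpolated Euler--Maruyama path $\bar x$ solves \eqref{e:ode} exactly with noise $z+\tilde z$, where $\sqrt2\,\dot{\tilde z}(t)=b(\bar x(\Delta\lfloor t/\Delta\rfloor))-b(\bar x(t))$. Thus
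\begin{equation}\label{e:euler}
 \|\tilde z\|\le C(1+\|z\|)\Delta^{1/3}\le C(1+\|z\|)\,\iota/L .
\end{equation}

We use some standard facts. The function $V$ is Lipschitz, and $V\ge H>0$ outside $\Omega$. Along any path, $V$ increases by at most the action spent. Gronwall's inequality and linear stability give the following \emph{attraction property}. For compact $\cK\subset\Omega_i$ and $\theta>0$ there are $t_1,\theta_1>0$ such that, for as long as $\|z\|\le\theta_1$, solutions started in $\cK$ stay in a fixed compact subset of $\Omega_i$, and lie within $\theta$ of $a_i$ after time $t_1$.

An instanton $x^*$ minimizes $\mathcal I$ under compactly supported variations. Hence $p=\dot x^*-b(x^*)$ solves $\dot p=-Db(x^*)^\top p$. As $p\in L^2$, the pair $(x^*,p)$ converges at both ends to hyperbolic equilibria of this system. So $p$ and its derivatives decay exponentially. Since $p$ never vanishes, $V(x^*(t))<H$ and $x^*$ stays in $\Omega$. We call the noise $h^*$ with $\dot h^*=p/\sqrt2$ an \emph{optimal noise}. Its norm is $|h^*|=u_*:=\sqrt{2H}$.

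\subsection{Nearly optimal noises}

\begin{lemma}\label{l:compact}
For every $\rho'>0$ there is $\theta>0$ with the following property. If $h\in\cH$ and $\tilde z$ are noises on a bounded interval, $\frac12|h|^2\le H+\theta$, $\|\tilde z\|\le\theta$, and $x_{h+\tilde z}$ leaves $\Omega$, then $|h-h^*|\le\rho'$ for some optimal noise $h^*$.
\end{lemma}

\begin{proof}
Take sequences with $\limsup\frac12|h_j|^2\le H$ and $\|\tilde z_j\|\to0$, whose solutions $x_j$ leave $\Omega$. Shift time so that $V(x_j)$ first equals $H/2$ at time $0$. Along a subsequence, $h_j\to h$ weakly and $x_j\to x$ locally uniformly, where $x$ is driven by $h$. It suffices to show that $x$ is an instanton and that $h_j\to h$ strongly. For $t\le0$ the path $x$ lies in the compact set $\{V\le H/2\}\subset\Omega$. By attraction $x(-\infty)=a$. Hence $x$ spends action at least $V(x(t))$ before time $t$.

Suppose that $x$ stays in a compact subset of $\Omega$. Then $x(+\infty)=a$, and we fix $t>0$ with $V(x(t))<H/8$. Fix a small $\theta>0$. Let $t_j'$ be the first time after $t$ at which $x_j$ is within $\theta$ of $\partial\Omega$. Let $t_j$ be the last time in $[t,t_j']$ at which $V(x_j)\le H/8$. On $[t_j,t_j']$ the path $x_j$ stays in a fixed compact subset of $\Omega\setminus\{a\}$. By attraction, $h_j$ must spend a fixed amount of action in every subinterval of a certain fixed length. So $t_j'-t_j$ is bounded, and deleting $\tilde z_j$ on $[t_j,t_j']$ moves the endpoint by $o(1)$. It follows that $h_j$ spends action at least $7H/8-C\theta-o(1)$ there. It also spends at least $H/2-o(1)$ before time $0$, which is a contradiction.

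Therefore the closure of the path $x$ meets $\partial\Omega$, and $\frac12|h|^2\ge H$. This forces equality and strong convergence. If $x$ reaches $\partial\Omega$ in finite time, it does so at one of the saddles with no action left, and stays there. Otherwise $V(x(t))\to H$ as $t\to\infty$, since the remaining action tends to zero. By attraction, the limit set of $x$ then contains no point of $\Omega$. It is connected and lies in the finite set of Assumption~\ref{a:saddle}, so it is a single saddle.
\end{proof}

\subsection{The transition threshold}

Fix an instanton $x^*$ with noise $h^*$ and saddle $\sa$, and let $e^*=h^*/u_*$. For any noise write $z_\tau=z(\cdot-\tau)$. Primes on $e^*$, and on $e$ below, denote derivatives in $\tau$. For a small $c_*>0$ put
\[
 \|z\|_*=\sup_{0\le t'-t\le1}e^{-c_*|t|}|z(t')-z(t)| .
\]

\begin{lemma}\label{l:Phi}
On a ball $\{\|z-h^*\|<\rho_*\}$ of noises on $\R$ there is a $C^3$ function $\Phi$, with bounded derivatives and $\Phi(h^*)=0$, that has the following properties. Here $x_z$ is the solution that stays near $a$ in the distant past.
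\begin{enumerate}
\item $|\Phi(z)-\Phi(z')|\le C\|z-z'\|_*$.
\item The path $x_z$ does not meet $B_2$ before time $0$. If $\Phi(z)\le0$ it never meets $B_2$. If $\Phi(z)>0$ it lies in $B_2$ for all $t\ge C(1+|\log\Phi(z)|)$. In particular, $|h|\ge u_*$ whenever $h\in\cH$ and $\Phi(h)>0$.
\item $D\Phi(h^*)=\ip{\cdot,e^*}$. For some $c_1\in(0,1)$, the form $Q=u_*D^2\Phi(h^*)$ satisfies
\begin{equation}\label{e:coercive}
 Q(g,g)\le(1-c_1)|g|^2\quad\text{for all $g\in\cH$ orthogonal to $e^*$ and $(e^*)'$.}
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: Construction.} Take $t_0$ large and then $\rho_*$ small, so that $z$ is small outside $[-t_0,t_0]$. We use the Lyapunov--Perron method. Near a hyperbolic zero, write \eqref{e:ode} in integral form using the exponentially decaying Green function of the linearization. Integration by parts on unit intervals bounds the noise term by $C\|z\|$ in the supremum norm, and by $C\|z\|_*$ in the supremum norm with weight $e^{-c_*|t|}$. The nonlinear term has a small Lipschitz constant. So the integral equation is a contraction in both norms, and in the first it is smooth with bounded derivatives.

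At $a$ this gives a unique solution $x_z$ that stays near $a$ on $(-\infty,-t_0]$, and we continue it forward. At $\sa$, let $x^u\in\R$ and $x^s\in\R^{d-1}$ be the unstable and stable coordinates, with $x^u>0$ on the branch that lies in $\Omega_2$. There is a unique solution $\tilde x$ that stays near $\sa$ on $[t_0,\infty)$ and has $\tilde x^s(t_0)=x_z^s(t_0)$. Define
\[
 \Phi(z)=x_z^u(t_0)-\tilde x^u(t_0).
\]
The two contraction estimates, and smooth dependence on $[-t_0,t_0]$, give the regularity of $\Phi$ and (1).

\emph{Step 2: Proof of (2).} Until time $t_0$ the path $x_z$ is uniformly close to $x^*$, and so it avoids $B_2$. Fix a small box around $\sa$, in adapted coordinates, that is disjoint from $B_2$. If $\Phi(z)=0$ then $x_z=\tilde x$ stays in the box. Otherwise, while $x_z$ is in the box, $x_z-\tilde x$ solves a linear equation with no noise term and with matrix close to $Db(\sa)$. It starts on the unstable axis. Hence it stays in the cone $\{|x^s|\le|x^u|\}$, and its unstable coordinate keeps its sign and grows exponentially. So $x_z$ leaves the box by time $C(1+|\log|\Phi(z)||)$, on the side given by the sign of $\Phi(z)$.

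As $t_0\to\infty$ and $\rho_*\to0$, every limit of exit points has a backward orbit that stays in the box, and so lies on the local unstable manifold. For suitable $t_0$ and $\rho_*$, the exit point therefore lies in a fixed compact subset of $\Omega_2$ if $\Phi(z)>0$, and of $\Omega_1$ if $\Phi(z)<0$. Attraction now gives (2).

\emph{Step 3: Proof of (3).} A control supported in $[t_0-1,t_0]$ can move $x_z^u(t_0)$ without moving $x_z^s(t_0)$. So $D\Phi(h^*)\ne0$ on $\cH$. By (2), $h^*$ locally minimizes $|h|$ on $\{\Phi\ge0\}$. After multiplying $\Phi$ by a positive constant we get $D\Phi(h^*)=\ip{\cdot,e^*}$ on $\cH$. This extends to all noises with $\|z\|<\infty$ by approximation in $\|\cdot\|_*$.

Let $\Psi(x)\in\cH$ be the noise with derivative $(\dot x-b(x))/\sqrt2$, so that $\mathcal I=\frac12|\Psi|^2$. By construction $\Phi(\Psi(x^*+v))=0$ for small $v\in H^1$. The operator $v\mapsto\dot v-Db(x^*)v$ from $H^1$ to $L^2$ has hyperbolic limits at $\pm\infty$. It is therefore Fredholm, with index equal to the unstable dimension at $-\infty$ minus that at $+\infty$ (see \cite{Pal,San}), which is $-1$. It is injective because $a$ is a sink. So the range of $D\Psi(x^*)$ has codimension one, and must be $(e^*)^\perp$. Differentiating $\Phi\circ\Psi=0$ twice gives, for $g=D\Psi(x^*)v$,
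\[
 D^2\mathcal I(x^*)(v,v)=|g|^2+\ip{h^*,D^2\Psi(x^*)(v,v)}=|g|^2-Q(g,g).
\]
By Assumption~\ref{a:nondeg}, this is positive for nonzero $g$ orthogonal to $e^*$ and $(e^*)'$.

To deduce \eqref{e:coercive} it suffices to show that $Q$ is compact on $\cH$. By (1) and Taylor's theorem for $D\Phi$, we have $|Q(g,g')|\le C\|g\|_*/t+Ct\|g\|$ whenever $\|g'\|\le1$ and $0<t<\rho_*$. Weak convergence in $\cH$ implies convergence in $\|\cdot\|_*$, and compactness follows.
\end{proof}

\subsection{Coordinates near the optimal noises}

Choose one instanton from each of the finitely many shift classes. Multiply $\dot e^*$ by a fixed smooth cutoff, rescaled to be supported in $(-n/2,n/2)$ and to equal $1$ on $[-n/4,n/4]$. Normalize the result to obtain $e$ with $|e|=1$. Then $e$ and its first three derivatives differ from those of $e^*$ by $O(\iota^2)$, both in $\cH$ and as linear functionals on noises. We have $\ip{e,e'}=0$, and $\lambda:=|e'|^2=-\ip{e,e''}$ lies between two positive constants.

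From now on a time $\tau$ also carries a label specifying the instanton. Integrals in $\tau$ include the sum over labels. We write $\Phi_\tau,Q_\tau$ for the shifted versions of $\Phi,Q$, and $\|z\|_{*,\tau}$ for the weighted norm of $z|_{I_\tau}$ centered at $\tau$, where
\[
 I_\tau=[\tau-n/2,\tau+n/2].
\]
When $I_\tau\subset D$, decompose a noise on $D$ as
\[
 z=ue_\tau+v,\qquad\ip{v,e_\tau}=0,\qquad\text{and set}\quad
 \|v\|_\tau=\max\{\|v|_{I_\tau}\|,\|v|_{D\setminus I_\tau}\|\}.
\]
Fix a constant $\rho>0$, small in terms of $\rho_*$ and the other constants of Lemma~\ref{l:Phi}.

\begin{lemma}\label{l:psi}
For $\|v\|_\tau\le2\rho$ there is a function $\psi(v)=u_*+O(\iota+\|v\|_\tau^2)$, depending only on the label and on $v|_{I_\tau}$ shifted to the origin, that is $C$-Lipschitz for $\|\cdot\|_{*,\tau}$. The function $\Lambda=\psi^2/2$ satisfies
\begin{align}
 \Lambda(v)&=H-\tfrac12Q_\tau(v|_{I_\tau},v|_{I_\tau})+O(\iota+\|v\|_\tau^3),\label{e:Lam1}\\
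 \Lambda(v)-\tfrac12D\Lambda(v)v&=H+O(\iota+\|v\|_\tau^3).\label{e:Lam2}
\end{align}
If also $|u-u_*|\le2\rho$, then the following hold for $z=ue_\tau+v$.
\begin{enumerate}
\item Let $D$ be a bounded interval, and let $\tilde z$ be a compactly supported noise with $\|\tilde z\|\le\rho$ and $\|\tilde z|_{I_\tau}\|\le\iota/\sqrt L$. If $u>\psi(v)+\iota$, then $x_{z+\tilde z}$ lies in $B_2$ from time $\tau+n/2$ on. If $u<\psi(v)-\iota$, it never meets $B_2$.
\item Let $D=\Ci$. Then $\sqrt\beta z\in A(\beta)$ if $u>\psi(v)+\iota$, and $\sqrt\beta z\notin A(\beta)$ if $u<\psi(v)-\iota$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F(u,v)=\Phi_\tau(ue_\tau+v|_{I_\tau})$. By Lemma~\ref{l:Phi}, $\partial_uF\ge\frac12$. At $(u_*,0)$ the quantities $F$, $\partial_uF-1$ and $D_vF$ are $O(\iota^2)$, the last because $\ip{v,e_\tau}=0$. Let $\psi(v)$ be the root of $F(\cdot,v)$. It is $C^3$ with bounded derivatives, and Lemma~\ref{l:Phi}(1) gives the Lipschitz bound. Up to errors $O(\iota^2)$, implicit differentiation gives $\Lambda(0)=H$, $D\Lambda(0)=0$ and $D^2\Lambda(0)=-Q_\tau$. Taylor's theorem yields \eqref{e:Lam1} and \eqref{e:Lam2}. In the latter the quadratic terms cancel.

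In case (1), Lemma~\ref{l:Phi}(1) gives $|\Phi_\tau(z+\tilde z)-F(u,v)|\le C\iota/\sqrt L+Ce^{-c_*n/2}\le\iota/4$. The claim follows from Lemma~\ref{l:Phi}(2) and the choice of $K_1$.

For (2), the three orders of the blocks correspond to cutting $\Ci$ at $0$, $n$ and $2n$. At most one of these points is interior to $I_\tau$. Part (1) applies to the other two cuts, with $\tilde z=0$ or with $\tilde z$ as in \eqref{e:euler}, and these two decide the vote.
\end{proof}

To select the shift we use the collective coordinate of \cite{GS}. Call $\tau$ a \emph{center} of $z$ if $I_\tau\subset D$ and
\[
 \ip{z,e'_\tau}=0,\qquad|u-u_*|\le\rho,\qquad\|v\|_\tau\le\rho .
\]

\begin{lemma}\label{l:center}
A noise has at most one center. There is $\rho'\in(0,\rho)$ such that, if $\|z-u_*e_\sigma\|\le\rho'$ and $D$ contains the $1$-neighborhood of $I_\sigma$, then $z$ has a center within distance $1$ of $\sigma$.
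\end{lemma}

\begin{proof}
Suppose $\|z-u_*e_\sigma\|\le\theta$. The function $\tau\mapsto\ip{z,e'_\tau}$ is $O(\theta)$ at $\sigma$, and has derivative $-\lambda u_*+O(\theta+|\tau-\sigma|)$. For small $\theta$ it has exactly one zero in a fixed neighborhood of $\sigma$, and this zero is within $C\theta$ of $\sigma$. Taking $\theta=\rho'$ small gives existence.

If $\sigma$ and $\tau$ are both centers, then $\|z-u_*e_\sigma\|$ and $\|e_\sigma-e_\tau\|$ are $O(\rho)$. Distinct instantons have distinct noises, and these noises decay. So for small $\rho$ the labels agree, and $\tau$ lies in the above neighborhood of $\sigma$. Hence $\tau=\sigma$.
\end{proof}

\section{Stability of the annealing (Lemma~\ref{l:stab})}\label{s:stab}

Let $\beta\in[\beta_1,1/\eta]$ and $r=\sqrt\beta$, so that a particle $w$ corresponds to the noise $w/r$. We need two Gaussian estimates. For Brownian noise on a domain of length $|D|\ge1$,
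\begin{equation}\label{e:tail}
 \Prob(\|W\|>R)\le C|D|e^{-cR^2}.
\end{equation}
Next, let $W$ be any centered Gaussian noise, and let $\cK$ be a closed set with $\Prob(W\in\cK)\ge\frac12$. Borell's inequality \cite{Bor} gives
\begin{equation}\label{e:borell}
 \Prob\bigl(W\notin\cK+\{h:|h|\le t\}\bigr)\le e^{-t^2/2},
\end{equation}
where $h$ ranges over the Cameron--Martin space of $W$.

\subsection{Disintegration of Wiener measure}

The process $X(\tau)=\ip{W,e'_\tau}$ is smooth, stationary and Gaussian, with variance $\lambda$. The weighted Rice formula \cite[Theorem 6.4]{AW} states that
\[
 \E\sum_{\tau:X(\tau)=0}F(\tau,W)=\int\E\bigl[F(\tau,W)|X'(\tau)|\bigm|X(\tau)=0\bigr]\frac{d\tau}{\sqrt{2\pi\lambda}} .
\]
Both sides define finite measures, so the formula extends from bounded continuous $F$ to Borel $F\ge0$. Given $X(\tau)=0$ we have $W=se_\tau+y$. Here $s$ is standard normal, and $y$ is an independent Brownian noise with its components along $e_\tau$ and $e'_\tau$ removed. Let $\gamma_\tau$ be the law of $y$. Note that $X'(\tau)=-\lambda s+\ip{y,e''_\tau}$.

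The time $\tau$ is a center of $W/r$ exactly when $\|y\|_\tau\le\rho r$ and $|s-ru_*|\le\rho r$. Replace $s$ by the \emph{overshoot}
\[
 \zeta=s^2/2-\beta\Lambda(y/r).
\]
By Lemma~\ref{l:center}, $(\tau,y,\zeta)$ are coordinates on the set of $w$ for which $w/r$ has a center. In these coordinates Wiener measure is $q_\beta\,d\zeta\,\gamma_\tau(dy)\,d\tau$, where
\begin{equation}\label{e:q}
 q_\beta(\tau,y,\zeta)=\frac{\lambda-\ip{y,e''_\tau}/s}{2\pi\sqrt\lambda}\;e^{-\beta\Lambda(y/r)}e^{-\zeta}.
\end{equation}
For small $\rho$ the numerator lies in $[\lambda/2,2\lambda]$, and the range of $\zeta$ contains $[-\rho^2\beta,\rho^2\beta]$. We use \eqref{e:q} to define $q_\beta$ for all $\zeta\ge0$. Since $\zeta=\beta(u^2-\psi^2)/2$, there is $\zeta_0=C\iota/\eta$ such that
\begin{equation}\label{e:layer}
 \pm\zeta\ge\zeta_0\quad\text{implies}\quad\pm(u-\psi(v))>\iota .
\end{equation}

\subsection{Concentration near the optimal noises}

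For the rest of this section $D=\Ci$. For $R\le\rho r$ define
\begin{gather*}
 G(\beta,R)=\{w: w/r\text{ has a center},\ \|y\|_\tau\le R,\ \zeta_0\le\zeta\le R^2\},\\
 J(\beta,R)=\int\!\!\int_{\|y\|_\tau\le R}\int_0^\infty q_\beta\,d\zeta\,\gamma_\tau(dy)\,d\tau .
\end{gather*}
By \eqref{e:layer} and Lemma~\ref{l:psi}, $G(\beta,R)\subset A(\beta)$.

\begin{lemma}\label{l:conc}
There is $C_1$ such that, if $C_1\log n\le R^2\le\rho^2\beta$, then
\[
 n^{-C}\le e^{\beta H}J(\beta,R)\le n^C,
\]
and both $\gamma(A(\beta))$ and $\gamma(G(\beta,R))$ equal $J(\beta,R)\bigl(1+O(e^{-cR^2}+\iota/\eta)\bigr)$.
\end{lemma}

\begin{proof}
\emph{Step 1: Noises without a center.} Apply Lemma~\ref{l:compact} with $\rho'/4$, where $\rho'$ is from Lemma~\ref{l:center}, to obtain $\theta\le\rho'/4$. By \eqref{e:tail} and \eqref{e:borell}, outside a set of measure $e^{-\beta(H+\theta)}$ we can write $w/r=h+\tilde z$ with $\frac12|h|^2\le H+\theta$ and $\|\tilde z\|\le\theta/2$. If such a $w$ lies in $A(\beta)$, cut the circle at a point for which the solution reaches $B_2$. The error \eqref{e:euler}, if present, is below $\theta/2$. So on the line $|h-u_*e_\sigma|\le\rho'/3$ for some $\sigma$. The projection $\R\to\Ci$ is at most two-to-one almost everywhere on the support of this difference. On $\Ci$ we therefore have $\|w/r-u_*e_\sigma\|\le\rho'$, and $w/r$ has a center. Thus
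\begin{equation}\label{e:nocenter}
 \gamma\bigl(w\in A(\beta): w/r\text{ has no center}\bigr)\le e^{-\beta(H+\theta)} .
\end{equation}

\emph{Step 2: The integral in $y$.} By \eqref{e:tail}, the set $\cK=\{\|y\|_\tau\le C\sqrt{\log n}\}$ has $\gamma_\tau$-measure at least $\frac12$. On $\cK$, \eqref{e:Lam1} gives $|\beta\Lambda(y/r)-\beta H|\le C\log n$. This proves the lower bound on $J$.

Now let $\|y\|_\tau\le\rho r$ and $y\in\cK+g$, with $g\in\cH$ orthogonal to $e_\tau$ and $e_\tau'$. Then $g|_{I_\tau}$ is also orthogonal to them. So \eqref{e:coercive} gives $Q_\tau(g|_{I_\tau},g|_{I_\tau})\le(1-c_1+C\iota)|g|^2$. We also have $\beta\|y/r\|_\tau^3\le\rho\|y\|_\tau^2$ and $\|y\|_\tau\le|g|+C\sqrt{\log n}$. For small $\rho$ and $c$, \eqref{e:Lam1} and Young's inequality now yield
\[
 \beta H-\beta\Lambda(y/r)+c\|y\|_\tau^2\le\tfrac12(1-c_1/2)|g|^2+C\log n .
\]
By \eqref{e:borell}, the least possible $|g|$ exceeds $t$ with probability at most $e^{-t^2/2}$. Hence
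\[
 \int_{\|y\|_\tau\le\rho r}e^{\beta H-\beta\Lambda(y/r)+c\|y\|_\tau^2}\,\gamma_\tau(dy)\le n^C .
\]
This proves the upper bound on $J$. For large $C_1$ it also shows that $J(\beta,\rho r)\le(1+e^{-cR^2/2})J(\beta,R)$.

\emph{Step 3: The integral in $\zeta$.} For fixed $(\tau,y)$, the density \eqref{e:q} is comparable to a multiple of $e^{-\zeta}$. So the ranges $|\zeta|\le\zeta_0$ and $\zeta>R^2$ have relative mass $O(\iota/\eta)$ and $O(e^{-R^2})$. This gives the claim for $G(\beta,R)$. By \eqref{e:layer} and \eqref{e:nocenter},
\[
 \gamma(G(\beta,R))\le\gamma(A(\beta))\le(1+C\iota/\eta)J(\beta,\rho r)+e^{-\beta(H+\theta)},
\]
and the claim for $A(\beta)$ follows from Step 2.
\end{proof}

\subsection{Comparison of consecutive levels}

\begin{lemma}\label{l:step}
Let $1\le k<M$ and $C_1\log n\le R^2\le\rho^2\beta_k$. Set $G'=G(\beta_{k+1},R)$ and
\[
 d_k=(R^2/\beta_k)^{3/2}+e^{-cR^2}+\iota/\eta .
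\]
Then $G'\subset A_k$ and $p_{k+1}/p_k=e^{-H}(1+O(d_k))$. Moreover, for every $f\in L^2(\mu_k)$,
\begin{equation}\label{e:step}
 \|\one_{G'}f\|_{L^2(\mu_{k+1})}\le(1+Cd_k)\|f\|_{L^2(\mu_k)}+C\,\mathcal E_k(f)^{1/2},
\end{equation}
where $\mathcal E_k(f)=\int f(1-P_k)f\,d\mu_k$.
\end{lemma}

\begin{proof}
\emph{Step 1: A transport map.} Write $\beta=\beta_k$. Let $S\colon G'\to G(\beta,R)$ be the bijection that preserves the coordinates $(\tau,y,\zeta)$. With $v=y/\sqrt\beta$, \eqref{e:Lam2} gives
\begin{equation}\label{e:cancel}
 \frac d{d\beta}\Bigl[\beta\Lambda\bigl(y/\sqrt\beta\bigr)\Bigr]=\Lambda(v)-\tfrac12D\Lambda(v)v=H+O(d_k),
\end{equation}
and this remains true throughout $[\beta_k,\beta_{k+1}]$. Hence if $w=s'e_\tau+y\in G'$ and $Sw=se_\tau+y$, then $(s')^2-s^2=2H+O(d_k)$. So
\begin{equation}\label{e:short}
 0<s'-s\le C/r .
\end{equation}
By Lemma~\ref{l:psi}, $w\in A_k$. The numerator in \eqref{e:q} changes by $O(R/r^3)$ between the two levels. With \eqref{e:cancel}, this gives $q_{\beta_{k+1}}/q_{\beta_k}=e^{-H}(1+O(d_k))$ on $G'$. Integrating and using Lemma~\ref{l:conc} proves the claim about $p_{k+1}/p_k$. It follows that
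\begin{equation}\label{e:push}
 S_\#(\mu_{k+1}|_{G'})\le(1+Cd_k)\mu_k,\qquad\mu_{k+1}|_{G'}\le C\mu_k .
\end{equation}

\emph{Step 2: One step of the chain covers the displacement.} We claim that $P_k(w,\cdot)$ and $P_k(Sw,\cdot)$ dominate a common measure of mass $c>0$. This kind of overlap estimate is familiar from conductance arguments \cite{LoS}.

Write the noise in \eqref{e:pcn} as $\xi=te_\tau+\xi^\perp$, with $t$ standard normal and independent of $\xi^\perp$. For a suitable $C_2$, with probability at least $\frac12$ we have $\|\xi^\perp\|_{*,\tau}\le C_2$ and $\|\xi^\perp\|_\tau\le r$. If $Sw/r=ue_\tau+v$, the proposal from $Sw$ is $r(u'e_\tau+v')$, where
\[
 u'=\sqrt{1-1/\beta}\,u+t/\beta,\qquad v'=\sqrt{1-1/\beta}\,v+\xi^\perp/\beta .
\]
On the above event, the Lipschitz bound for $\psi$ gives
\[
 u'-\psi(v')\ge u-\psi(v)+(t-C_3)/\beta
\]
for some $C_3$. If $t\in[C_3,C_3+1]$, we also have $|u'-u_*|\le2\rho$ and $\|v'\|_\tau\le2\rho$. Lemma~\ref{l:psi} then shows that the proposal is accepted. The same point is proposed from $w$ when $t$ is decreased by $\sqrt{\beta-1}\,(s'-s)$. By \eqref{e:short} this shift is bounded, which proves the claim.

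\emph{Step 3: Conclusion.} Let $\Gamma(w)=\int(f(w)-f(w'))^2P_k(w,dw')$, so that $\int\Gamma\,d\mu_k=2\mathcal E_k(f)$. By Step 2,
\[
 (f(w)-f(Sw))^2\le C\bigl(\Gamma(w)+\Gamma(Sw)\bigr)\qquad\text{for }w\in G'.
\]
Write $f=f\circ S+(f-f\circ S)$ on $G'$. The triangle inequality and \eqref{e:push} give \eqref{e:step}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:stab}]
Take $R_k^2=K_0\log(L\beta_k)$ and $G_{k+1}=G(\beta_{k+1},R_k)$. Choose $K_0$ so large that $R_k^2\ge C_1\log n$ and $e^{-cR_k^2}\le(L\beta_k)^{-6}$. For large $K_2$ we have $R_k^2\le\rho^2\beta_k$. Since $M\le1/\eta$, Lemma~\ref{l:conc} gives
\[
 \sum_k\mu_{k+1}(G_{k+1}^c)\le C\sum_k\bigl((L\beta_k)^{-6}+\iota/\eta\bigr)\le CL^{-6}.
\]
Apply \eqref{e:step} to $f=P_k^Tg$. By the Cauchy--Schwarz inequality,
\[
 \|\one_{G_{k+1}}f\|^2_{L^2(\mu_{k+1})}\le\Bigl((1+Cd_k)^2+\frac CT\Bigr)\Bigl(\|f\|^2_{L^2(\mu_k)}+T\mathcal E_k(f)\Bigr).
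\]
The spectrum of $P_k$ lies in $[0,1]$, where $x^{2T}(1+T(1-x))\le1$. So the last factor is at most $\|g\|^2_{L^2(\mu_k)}$, and \eqref{e:op} holds with $\Theta_k=(1+Cd_k)^2+C/T$. Next,
\[
 \sum_k\Bigl(\frac{R_k^2}{\beta_k}\Bigr)^{3/2}\le C\,\frac{\log^{3/2}(L\beta_1)}{\beta_1^{1/2}}\le C\,\frac{\log^{3/2}K_2}{K_2^{1/2}}\,\log L .
\]
As $T=M$, for large $K_2$ we obtain $\prod\Theta_k\le C\sqrt L\le L$. Lemma~\ref{l:step} gives $p_k\le Cp_{k+1}$. Finally $p_1\ge n^{-C}e^{-\beta_1H}$ and $\beta_1\le K_2\log L+1$, so $p_1N_0\ge L^6$ for large $K_3$.
\end{proof}

\section{Reduction to two states (Lemma~\ref{l:two})}\label{s:two}

In this section $\beta=r^2=1/\eta$. We observe the diffusion on the intermediate time scale $m=e^{c_2\beta}$, where $c_2>0$ is small in terms of the constants already fixed. Let $O_i\subset B_i$ be the closed ball of radius $\rho_0$ about $a_i$, and let
\[
 \omega=e^{-c_3\beta}+\iota/\eta ,
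\]
where $\rho_0$ and $c_3$ are small in terms of $c_2$. Then $\omega\le1/L$. By Lemma~\ref{l:conc},
\begin{equation}\label{e:kappa}
 n^{-C}\le e^{\beta H_i}\kappa_i\le n^C .
\end{equation}
In particular $m\kappa_i$, $n/m$ and $m^{-1/2}$ are all at most $\omega$.

\subsection{The transition probability}

\begin{lemma}\label{l:rate}
For $x\in O_i$ and $m/2\le t\le2m$, we have $\Prob^x(\cT_i\le t)=t\kappa_i(1+O(\omega))$.
\end{lemma}

\begin{proof}
Take $i=1$, $D=[0,3m]$ and $z=W/r$. Let $\tilde z$ be a noise on $[-1,0]$ that steers $a$ to $x$, with $\|\tilde z\|\le C\rho_0$. Then $Y=x_{z+\tilde z}$.

The density \eqref{e:q} is shift invariant and depends on $y$ only through $y|_{I_\tau}$. The rest of $y$ is an independent Brownian noise. By \eqref{e:tail} its norm is at most $\rho r$ with probability $1-O(\omega)$, both on $D$ and on $\Ci$. So the two domains have the same density of centers per unit time, up to a factor $1+O(\omega)$. By Lemma~\ref{l:conc} with $R=\rho r$, and Step 3 of its proof, this density is $\kappa_1(1+O(\omega))$ whether we require $\zeta\ge\zeta_0$ or $\zeta\ge-\zeta_0$.

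By \eqref{e:layer} and Lemma~\ref{l:psi}(1), a center in $[n/2,t-n/2]$ with $\zeta\ge\zeta_0$ implies $\cT_1\le t$. This proves the lower bound.

For the upper bound, use \eqref{e:borell} and Lemma~\ref{l:compact} as in the proof of \eqref{e:nocenter}. Outside an event of probability $e^{-\beta(H+c)}$, the event $\cT_1\le t$ implies $\|z+\tilde z-h^*_\sigma\|\le\rho'/2$ for some $\sigma$. Lemma~\ref{l:Phi}(2) then gives $\sigma\le t$ and $\Phi_\sigma(z+\tilde z)>0$. If $\sigma\ge n/2+1$, then $z$ has a center in $[n/2,t+1]$ with $\zeta\ge-\zeta_0$. This has probability at most $t\kappa_1(1+C\omega)$.

It remains to consider $\sigma<n/2+1$. In this case Lemma~\ref{l:Phi}(1) gives $\Phi_\sigma(z|_{[0,2n]}+\tilde z)\ge-\iota$. Suppose $h\in\cH$ satisfies $\|z|_{[0,2n]}-h\|\le\rho_0$. Then $\Phi_\sigma(h)\ge-C\rho_0$, and so $\Phi_\sigma(h+C'\rho_0e^*_\sigma)>0$ for a suitable $C'$. By Lemma~\ref{l:Phi}(2), $|h|\ge u_*-C'\rho_0$. Apply \eqref{e:borell} on $[0,2n]$ with $\cK=\{\|w\|\le\rho_0r\}$. For small $\rho_0$ it bounds the probability of this case by $e^{-\beta(H-c_2/2)}$. By \eqref{e:kappa}, both exceptional probabilities are at most $\omega t\kappa_1$.
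\end{proof}

\subsection{Return to the wells and local equilibrium}

\begin{lemma}\label{l:local}
Let $\chi=\exp(-cm^{1/4})$.
\begin{enumerate}
\item From any starting point, $Y$ visits $O_1\cup O_2$ by time $\sqrt m$ with probability at least $1-\chi$.
\item With probability $1-O(\omega)$, a path started in $B_i$ stays in $\Omega_i$ until time $3m$, and a path started in $O_i$ stays in $B_i$ until time $3m$.
\item For $x\in O_i$ and $n\le t\le2m$, we have $\|\Prob^x(Y_t\in\cdot)-\nu_i\|_\TV\le C\omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a fine finite net in the dense set $\Omega_1\cup\Omega_2$. From any point one can steer to the net with action at most $c_2/8$, and then follow the flow into the interior of $O_1\cup O_2$ in bounded time. The large deviation lower bound \cite{FW}, which is uniform in the starting point, shows that $Y$ reaches $O_1\cup O_2$ in that time with probability at least $e^{-c_2\beta/4}=m^{-1/4}$. The Markov property gives (1).

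Part (2) follows from \eqref{e:tail} and attraction. For the same reason, with probability $1-O(\omega)$, paths started in $O_i$ stay until time $3m$ in a convex neighborhood of $a_i$ on which the flow contracts an adapted norm. Start a second path at $a_i$ at time $t-n$, with the same noise. At time $t-1$ the two paths are then within $Ce^{-cn}\le\iota$ of each other. By Girsanov's theorem, the laws at time $1$ from two points at distance $\iota$ differ by at most $Cr\iota\le C\omega$ in total variation. This proves (3) for the exact $\nu_i$.

Girsanov's theorem also bounds the relative entropy of the Euler--Maruyama version of $\nu_i$ with respect to the exact one by $Cn\beta\Delta\le\omega^2$. Pinsker's inequality gives (3) in that case too.
\end{proof}

\subsection{Proof of Lemma~\ref{l:two}}

Let $\kappa=\kappa_1+\kappa_2$ and $\alpha_i=\kappa_{3-i}/\kappa$. By \eqref{e:kappa}, $\chi\le\omega\min_i\kappa_i$.

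\emph{Step 1: A recurrence for the masses.} Let $Y_0$ have any law. Let $\sigma(t)$ be the first time in $[t,\infty)$ at which $Y\in O_1\cup O_2$, and let $Z_t$ be the index of the ball visited then. Put $\alpha_i(t)=\Prob(Z_t=i)$. Outside an event of probability $2\chi$, both $\sigma(t)\le t+\sqrt m$ and $\sigma(t+m)\le t+m+\sqrt m$.

Assume these inequalities, and let $Z_t=1$. If $Z_{t+m}=2$, then $Y$ hits $B_2$ within time $m+\sqrt m$ after $\sigma(t)$. Conversely, if it hits $B_2$ within time $m-\sqrt m$ after $\sigma(t)$, and then stays in $\Omega_2$ for time $3m$, then $Z_{t+m}=2$. The same holds with the wells exchanged. The strong Markov property and Lemmas~\ref{l:rate} and~\ref{l:local} give
\begin{equation}\label{e:rec}
 \alpha_1(t+m)-\alpha_1(t)=m\kappa_2\alpha_2(t)(1+O(\omega))-m\kappa_1\alpha_1(t)(1+O(\omega))+O(\chi).
\end{equation}
By Lemma~\ref{l:local}(3), applied at time $\sigma(t)$, we also have
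\begin{equation}\label{e:mix}
 \bigl\|\Prob(Y_{t+t'}\in\cdot)-\alpha_1(t)\nu_1-\alpha_2(t)\nu_2\bigr\|_\TV\le C\omega
 \qquad\text{for }m\le t'\le2m .
\end{equation}

\emph{Step 2: The stationary distribution.} Let $Y_0\sim\pi_\eta$. The left side of \eqref{e:rec} vanishes, and solving the resulting equation gives $\alpha_i(0)=\alpha_i(1+O(\omega))$ for both $i$. Then \eqref{e:mix} gives the total variation bound in \eqref{e:main1}. By Lemma~\ref{l:local},
\[
 \alpha_i(0)\ge(1-C\omega)\pi_\eta(B_i),\qquad
 \pi_\eta(B_i)=\Prob(Y_m\in B_i)\ge(1-C\omega)(\alpha_i(0)-\chi).
\]
Hence $\pi_\eta(B_i)=\alpha_i(1+O(\omega))$.

\emph{Step 3: Finite times.} Let $Y_0=a_i$. Since $m\kappa\le2\omega$, \eqref{e:rec} can be written as
\[
 \alpha_1(t+m)-\alpha_1=e^{-m\kappa}(\alpha_1(t)-\alpha_1)+O(\omega m\kappa).
\]
Summing the geometric series gives
\[
 \alpha_1(jm)=\alpha_1+e^{-jm\kappa}(\alpha_1(0)-\alpha_1)+O(\omega),
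\]
uniformly in $j$. For $t\ge2m$, choose $j$ with $m\le t-jm\le2m$. Then $e^{-jm\kappa}=e^{-t\kappa}+O(\omega)$, and \eqref{e:mix} gives \eqref{e:main2} with error $C\omega$. For $n\le t\le2m$, use Lemma~\ref{l:local}(3) and $e^{-t\kappa}=1-O(\omega)$.

\emph{Step 4: Mean transition times.} Start at $a_i$ and divide time into cycles. A cycle runs for time $m$ and then continues until the next visit to $O_1\cup O_2$. Each cycle has length at least $m$, and conditional mean length at most $m+2\sqrt m$. Let $j$ be the index of the first cycle that meets $B_{3-i}$. The first $j$ cycles all start in $O_i$. By Lemmas~\ref{l:rate} and~\ref{l:local}(1), a cycle started in $O_i$ meets $B_{3-i}$ with probability $m\kappa_i(1+O(\omega))$. So $\E j=(1+O(\omega))/(m\kappa_i)$, and
\[
 m(\E j-1)\le\E^{a_i}\cT_i\le(m+2\sqrt m)\,\E j .
\]
Thus $\kappa_i\E^{a_i}\cT_i=1+O(\omega)$. Since $\omega\le1/L$, this completes the proof. \qed

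\end{document}
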